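\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lt}{\underline{\theta}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Public Goods with News Utility:\\ Delay as a Substitute for Exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nobody can be excluded from a pure public good, but an agent can be kept waiting for the news that it will be provided. We study this instrument in Duraj's model of mechanism design with loss-averse news utility, by letting an agent's timeline depend on her report. The good is indivisible, values are i.i.d., the lowest type is unwilling to pay the per-capita cost, and the behavioral parameters are known. Each agent reports once, when she decides to participate, and then receives private signals over $d$ delays. Mechanisms are Bayesian incentive compatible, interim individually rational and self-financing in expectation.

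For every population size, such timelines reproduce any delay-free mechanism with use exclusion, up to a factor that tends to one with $d$. They never yield more welfare than exclusion does. With regular values, every optimal mechanism assigns timelines by a cutoff rule. We find the exact limit of the maximal provision probability as the population grows. In contrast to the Mailath--Postlewaite theorem, it is positive whenever a monopolist selling access could cover the cost and $d$ exceeds an explicit threshold. One delay can be enough. If values are regular and the monopolist would make a strict profit, a large population can finance the ex-post efficient rule itself. We determine the asymptotically exact number of delays this takes, which is exponential in the population size.
\end{abstract}

\section{Introduction}

A group that finances a public good has little with which to reward a contribution. All members consume the good, and in a large group no member has much influence on whether it is provided. With independent private values and voluntary participation, the probability of provision therefore vanishes as the group grows, even if the good is almost surely worth its cost \cite{mp,rob}. The classical remedy is to bar non-contributors from using the good \cite{hellwig,norman}. For a pure public good this is impossible.

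Duraj \cite{duraj} shows that a designer has a further choice to make when agents have \emph{news utility}, that is, when they feel gains and losses from changes in their beliefs. She must choose the timeline of the mechanism. In his timeline A an agent learns the outcome as soon as she reports. In his timeline B she learns it after a delay, and loss aversion makes this costly. He finds that A dominates B both in screening and in auctions. For public goods he finds that delay can destroy the incentive compatibility of the efficient rule. In all these results the agents share one timeline.

We ask what the designer can achieve if \emph{an agent's timeline depends on her report}. The answer is that she can come arbitrarily close to making the public good excludable.

\paragraph{Example 1.} Values $\theta$ are uniform on $[0,1]$ and the good costs $1/24$ per head. News has weight $1$, and bad news counts twice as much as good news. The designer tosses a fair coin to decide on provision. Whoever pays a fee of $1/24$ sees the coin at once, and everybody else sees it after a delay. Waiting costs type $\theta$ an expected news utility of $\theta/4$. Paying costs $1/8$, once the bad news about money is included. Hence half of the population pays, and the revenue of $1/48$ per head equals the expected cost. The good is provided with probability $1/2$ however large the population is. If all agents were in timeline A, or all in timeline B, the probability would have to tend to zero.

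\medskip
Waiting hurts an agent in proportion to her value for the good, exactly as exclusion does. The difference is that the amount of waiting cost the designer can create is limited. She needs the outcome to be uncertain, and she needs dates at which to move beliefs. With $d$ delays the limit is given by the maximal variation of a $d$-step martingale. This observation leads to four results.

First, any delay-free mechanism for an excludable good can be reproduced without exclusion, with provision, payments and utilities all scaled by one factor. The factor falls short of one by a term of order $(d\log d)^{-1/2}$, whatever the population size and the distribution of values. Conversely, delay never yields more welfare than exclusion (Theorem \ref{thm:club}).

Second, with regular values every welfare-optimal mechanism has two tiers. Types above a cutoff are informed at once. Types below it bear the largest possible waiting cost, up to the point where it cancels their benefit from the good (Theorem \ref{thm:opt}).

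Third, we compute for every $d$ the limit of the maximal provision probability in a large economy (Theorem \ref{thm:large}). If a monopolist selling access could cover the cost, any positive degree of loss aversion over the good makes this limit positive for large enough $d$.

Fourth, if values are regular and that monopolist would make a strict profit, a large population can finance the ex-post efficient rule. With $N$ agents the least number of delays needed is asymptotic to an explicit constant times $e^{2NI}$. Here $I$ is the large deviation rate of the event that the good should not be provided (Theorem \ref{thm:eff}).

Throughout, an agent takes all her decisions at the initial date. The results therefore make no use of time inconsistency, and our upper bounds refer to this class of mechanisms.

Subsections \ref{sec:pref} and \ref{sec:lit} describe the preferences and the related literature. Section \ref{sec:finite} treats a fixed population and Section \ref{sec:large} treats large ones. Section \ref{sec:concl} concludes. Proofs are in the appendices.

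\subsection{Preferences}\label{sec:pref}

We use the preferences of \cite{duraj}, which build on \cite{kr}, and allow any finite number of delays. We write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$.

\paragraph{Intrinsic utility.} An agent of type $\theta\ge0$ obtains $\theta x-t$, where $x\in\{0,1\}$ indicates provision and $t$ is her payment.

\paragraph{News utility.} She holds beliefs about $\theta x$ (the good dimension, $j=g$) and about $-t$ (the money dimension, $j=m$). When her belief in dimension $j$ moves from $H$ to $G$, with quantile functions $c_H$ and $c_G$, she feels
\[
\mu^j\int_0^1\xi^j\big(c_G(u)-c_H(u)\big)\,du,\qquad \xi^j(y)=y-(\lambda^j-1)y^-.
\]
We assume $\mu^g>0$, $\lambda^g>1$, $\mu^m\ge0$ and $\lambda^m\ge1$, so loss aversion over money is allowed but not needed. Put $\Lambda^j=\mu^j(\lambda^j-1)$ and
\[
\ell=\frac{\Lambda^g}{1+\mu^g},\qquad \beta=\frac{1+\lambda^m\mu^m}{1+\mu^g}.
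\]

\paragraph{Personal timelines.} There are dates $0,1,\dots,d$, separated by $d\ge1$ delays. A \emph{personal timeline} is a joint distribution of an outcome $(x,t)$, with $t$ integrable, and of one signal for each date. The last signal reveals the outcome. In timeline A the date-0 signal already reveals it. In timeline B the date-0 signal is uninformative and the date-1 signal reveals it.

\paragraph{Assumption 1.} Before date 0 the agent expects no provision and no payment. At the end of each date she feels news utility once, from comparing her Bayesian belief with her previous one. At date 0 she evaluates each option by the undiscounted expected sum of intrinsic and news utility, using the beliefs which that option induces.

\medskip
Let $p_k$ be the probability she assigns to $x=1$ at the end of date $k$. Define
\[
Q=\Prob(x=1),\qquad \Gamma=\frac12\sum_{k=1}^d\E|p_k-p_{k-1}|.
\]
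We call $\Gamma$ the \emph{suspense} of the timeline. It equals $0$ in timeline A and $Q(1-Q)$ in timeline B. Let $\sigma_d(p)$ be the supremum of $\Gamma$ over all $[0,1]$-valued martingales $(p_0,\dots,p_d)$ with $\E p_0=p$. The function $\sigma_d$ is concave and symmetric about $1/2$, and $\sigma_1(p)=p(1-p)$. Appendix \ref{app:aux} collects its properties.

\begin{proposition}\label{prop:pref}
1) The agent's decision utility, divided by $1+\mu^g$, is
\[
\theta W-Y,\qquad\text{where } W=Q-\ell\,\Gamma .
\]
The term $Y$ does not depend on $\theta$ and satisfies
\begin{equation}\label{eq:Y}
Y\ \ge\ \frac{(1+\mu^m)\E t+\Lambda^m\E t^+}{1+\mu^g}\ \ge\ \beta\,\E t .
\end{equation}
The first inequality is an equality if $t$ is known at date 0, and the second if $t\ge0$.

2) Always $0\le\Gamma\le\sigma_d(Q)$. If $t$ is independent of $x$ and announced at date 0, every value in this interval can be attained by signals that are drawn as a function of $x$, of $Q$ and of the desired value.
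\end{proposition}

From now on utility is measured in these units. As in \cite{duraj}, we call $W$ the \emph{perceived valuation} and $Y$ the \emph{perceived transfer}.

\subsection{Related Literature}\label{sec:lit}

The model and the problem of choosing a timeline come from \cite{duraj}. The conclusion of that paper mentions agents in different timelines as an unexplored case. We make the timeline part of the menu, and study the financing of the public good.

The impossibility of efficient voluntary provision goes back to \cite{gh}, and its large-economy form to \cite{mp} and \cite{rob}. Our upper bounds use the idea of \cite{mp} that independent agents cannot all be influential. The benchmark with use exclusion is that of \cite{hellwig} and \cite{norman}. In the language of \cite{olson}, early news is a selective incentive. Its value here is endogenous, since it disappears when provision becomes certain.

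That loss-averse agents dislike piecemeal information is shown in \cite{kr}; see also \cite{dill}. In \cite{efk} and \cite{dh} a sender releases information over time for the benefit of an audience with belief-based utility. (Our $\Gamma$ corresponds to what \cite{efk} call surprise.) Our designer makes the flow of information unpleasant and sells relief from it.

The closest work on the instrument is that of Ahn, Zhang and Zhang \cite{azz}. They show that gradual resolution of risk screens non-expected-utility buyers, and that with many stages a seller can extract almost the full surplus from a single buyer. They also describe work of Rivera Mora and Strack, who exploit dynamic inconsistency in environments that may have several agents. The idea of screening through the resolution of uncertainty is therefore not ours. The mechanisms of \cite{azz} use payments to insure a truthful buyer against allocation risk. News utility evaluates the two dimensions separately and rules out such insurance. In our setting information rents survive, and the best that delay can approach is the excludable benchmark. Our contribution is this comparison, the optimal assignment of timelines, and the exact limit of provision for each number of delays.

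On the technical side we use the martingale estimates of Mertens and Zamir \cite{mz} and Neyman \cite{neyman}, and the large deviation theorem of Bahadur and Ranga Rao \cite{br} in the uniform version of Petrov \cite{petrov}.

\section{Public good provision with personal timelines}\label{sec:finite}

\subsection{Set Up}

There are $N\ge2$ agents with the same, commonly known, behavioral parameters. The good costs $Nc$. Put $\kappa=\beta c$. This is the type that is just willing to pay $c$ for the good in timeline A.

\paragraph{Assumption 2.} Types are private and i.i.d.\ with distribution $F$, which has a continuous, strictly positive density $f$ on $\Theta=[\lt,\bar\theta]$. Moreover $0\le\lt<\kappa$.

\medskip
Define the virtual valuation and the monopoly revenue by
\[
\gamma(\theta)=\theta-\frac{1-F(\theta)}{f(\theta)},\qquad R=\max_{b\in\Theta}\,b(1-F(b)),
\]
and let $b^*$ attain the maximum. Recall that $\E[\gamma(\theta)\mathbf 1_{\{\theta\ge b\}}]=b(1-F(b))$, so that $\E\gamma=\lt$. We call $F$ \emph{regular} if $\gamma$ is strictly increasing. Regularity is assumed only where stated. A monopolist who could sell access to the good would earn $R/\beta$ per head. She would cover the cost if and only if $\kappa\le R$.

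In a \emph{$d$-delay mechanism} each agent decides on participation and reports a type at date 0. As a function of the reports, the designer draws the provision decision $x$, the payments $t_i$, and a sequence of $d+1$ signals for each agent. The last signal of agent $i$ reveals $(x,t_i)$. The designer has full commitment.

\paragraph{Assumption 3.} An agent observes her own signals and has no other source of information about the outcome.

\medskip
Write $q(\theta_1,\dots,\theta_N)$ for the probability of provision. When the others report truthfully, each report $\hat\theta$ of agent $i$ induces a personal timeline. Denote the associated quantities by $Q_i(\hat\theta)$, $\Gamma_i(\hat\theta)$, $W_i(\hat\theta)$ and $Y_i(\hat\theta)$, and let $U_i(\theta)=\theta W_i(\theta)-Y_i(\theta)$.

The mechanism is \emph{incentive compatible} (IC) if $U_i(\theta)\ge\theta W_i(\hat\theta)-Y_i(\hat\theta)$ for all $i,\theta,\hat\theta$. It is \emph{individually rational} (IR) if $U_i\ge0$ for all $i$. It is \emph{feasible} if it is IC and IR and $\sum_i\E t_i\ge Nc\,\E q$. Its \emph{welfare} is $\frac1N\sum_i\E U_i$. Let $S_{N,d}$ be the supremum of welfare over feasible $d$-delay mechanisms.

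\subsection{Incentive Compatibility and Individual Rationality}

Define
\[
e_d(Q)=\min\{Q,\ell\sigma_d(Q)\},\qquad L_d(Q)=Q-e_d(Q).
\]
Thus $e_d(Q)$ is the part of an agent's benefit which delay can take away, and $L_d(Q)$ is the part it cannot.

\begin{proposition}\label{prop:ic}
1) Take a provision rule $q$ and non-decreasing functions $W_i$ with
\begin{equation}\label{eq:band}
L_d(Q_i)\le W_i\le Q_i .
\end{equation}
There is an IC and IR $d$-delay mechanism with this rule and these perceived valuations. Its payments are non-negative, depend only on the payer's report, and satisfy $\beta\E t_i=\E Y_i=\E[\gamma W_i]$.

2) In every IC and IR $d$-delay mechanism the functions $W_i^+$ are non-decreasing and satisfy \eqref{eq:band}, and $\beta\E t_i\le\E Y_i\le\E[\gamma W_i^+]$.
\end{proposition}

This also explains why delayed realization is of no use in the auctions of \cite{duraj}. An auctioneer can obtain any $W_i$ between $0$ and $Q_i$ in timeline A, by sometimes keeping the object. The provider of a public good cannot lower one agent's consumption without lowering everybody's.

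\subsection{Delay and exclusion}

For $\rho>0$ define
\begin{equation}\label{eq:qbar}
\bar q_d(\rho)=\max\{p\in[0,1]:\ \ell\sigma_d(p)\ge\rho p\}.
\end{equation}
This is the largest provision probability at which delay can take away a fraction $\rho$ of an agent's benefit. By concavity, the inequality in \eqref{eq:qbar} holds exactly on $[0,\bar q_d(\rho)]$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

\begin{proposition}\label{prop:qbar}
Fix $\rho>0$.

1) $\bar q_d(\rho)>0$ if and only if $\ell d>\rho$. Moreover $\bar q_1(\rho)=(1-\rho/\ell)^+$.

2) For fixed $\ell$ and $d\to\infty$,
\[
1-\bar q_d(\rho)\sim\frac{2\rho}{\ell\sqrt{d\log d}}.
\]

3) Always $\bar q_d(\rho)\le\exp\big(-2\rho^2/(\ell^2d)\big)$. If $\ell\to0$ and $\ell\sqrt d\to z\in(0,\infty)$, then $\bar q_d(\rho)$ tends to the unique $p\in(0,1)$ with $z\,\phi(\Phi^{-1}(p))=2\rho p$.
\end{proposition}

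A \emph{club mechanism} is a mechanism in timeline A in which the designer may also bar any agent from using the good. An agent's perceived valuation is then the probability that she uses it. Let $S_N^{\rm club}$ be the supremum of welfare over feasible club mechanisms.

\begin{theorem}\label{thm:club}
1) Take any IC and IR club mechanism. There is an IC and IR $d$-delay mechanism, without exclusion, in which the provision rule and the utility and expected payment of every type are $\bar q_d(1)$ times those of the club mechanism.

2) For all $N$ and $d$,
\[
\bar q_d(1)\,S_N^{\rm club}\ \le\ S_{N,d}\ \le\ S_N^{\rm club}.
\]
\end{theorem}

The designer cancels the project with probability $1-\bar q_d(1)$, so that no agent can infer from her own type that it will go ahead. She then replaces each exclusion by an equally painful amount of suspense. The factor $\bar q_d(1)$ depends neither on $N$ nor on $F$. We show after Theorem \ref{thm:large} that it cannot be improved in part 1).

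\subsection{Optimal timeline choice}

\begin{theorem}\label{thm:opt}
Let $F$ be regular. For all $N$ and $d$ a welfare-optimal feasible $d$-delay mechanism exists. In every such mechanism each agent $i$ has a cutoff $\theta_i^*\in\Theta$ such that, for almost every $\theta$,
\[
\Gamma_i(\theta)=
\begin{cases}
0&\text{if }\theta\ge\theta_i^*,\\[2pt]
\min\{\sigma_d(Q_i(\theta)),\,Q_i(\theta)/\ell\}&\text{if }\theta<\theta_i^*.
\end{cases}
\]
\end{theorem}

Types above the cutoff learn the provision decision at date 0. Types below it face the maximal suspense, unless less already reduces their perceived valuation to zero. Suspense is a deadweight loss. It is best placed on low types, who mind it least and whose treatment determines the rents of all higher types. The next section shows that the designer can gain a great deal from using it.

\section{Large economies}\label{sec:large}

We now hold $F$, $c$ and the behavioral parameters fixed and let $N$ grow.

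\subsection{Timelines fixed in advance}

In timelines A and B news utility leaves the classical impossibility intact. The same holds, under additional conditions, for timeline C of \cite{duraj}, in which the report is made one delay after the participation decision.

\begin{proposition}\label{prop:fixed}
1) If each agent is placed in timeline A or B regardless of her report, then $\E q=O(1/N)$ uniformly over feasible mechanisms.

2) The same holds if timeline C is also admitted, provided that payments are non-negative, $\Lambda^g\le1$ and $c>(1+\mu^g)\lt$.
\end{proposition}

\subsection{Timelines that depend on reports}

Let $P_{N,d}$ be the supremum of the provision probability $\E q$ over feasible $d$-delay mechanisms.

\begin{theorem}\label{thm:large}
Fix $d\ge1$.

1) If $\kappa>R$, then $P_{N,d}\to0$ as $N\to\infty$.

2) If $\kappa\le R$, put $\rho=(\kappa-\lt)/(R-\lt)$. Then $P_{N,d}\ge\bar q_d(\rho)$ for every $N$, and
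\[
\lim_{N\to\infty}P_{N,d}=\bar q_d(\rho).
\]
The limit is positive if and only if $\ell d>\rho$. In that case $\inf_N S_{N,d}>0$ as well.

3) If $\lt=0$ and $\kappa<R$, the limit of the provision probability is unchanged when deficits are prohibited ex post.
\end{theorem}

The limit is attained by the scheme of Example 1. A coin with success probability $\bar q_d(\rho)$ decides on provision. Types above $b^*$ buy immediate news, and all others follow a sequence of bulletins. The bulletins can be public, because they tell a contributor nothing new. If $\lt=0$, non-contributors pay nothing. The scheme then works even if nobody can veto the project and everybody is free to consume without paying.

Three consequences are worth recording. First, when $\kappa\le R$ and $\ell d>\rho$, optimal mechanisms must use suspense once $N$ is large, since welfare in timeline A tends to zero. Second, by Proposition \ref{prop:qbar}, weak loss aversion gives rise to two scales. The limit is positive as soon as there are more than $\rho/\ell$ delays, but keeping it away from zero as $\ell\to0$ takes a number of delays of order $1/\ell^2$. Third, suppose $\kappa=R$. Then a club can provide the good for sure, whereas $P_{N,d}\to\bar q_d(1)$. So no larger factor in part 1) of Theorem \ref{thm:club} is valid for all $N$.

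\paragraph{Example 2.} In Example 1 we have $\ell=1/2$, $\kappa=1/16$ and $\rho=1/4$. Hence $\bar q_1(\rho)=1/2$, and the fair coin is asymptotically the best one can do with one delay. With two delays, a martingale with mean $p$ that ends in $\{0,1\}$ has
\[
\Gamma=p(1-p)-\operatorname{Var}(p_0)+\E\big[\tfrac12|p_1-p_0|-(p_1-p_0)^2\big]\le p(1-p)+\tfrac1{16}.
\]
For $p\in[\frac14,\frac34]$ equality is attained by $p_0=p$ and $p_1=p\pm\frac14$. One interim bulletin therefore raises the limit to $(1+\sqrt2)/4\approx0.60$.

\subsection{Ex-post efficiency}

For $\tau\in(\lt,\E\theta)$ consider the rule $q^\tau$ which provides the good if and only if $\sum_i\theta_i\ge N\tau$. The ex-post efficient rule of \cite{duraj}, where the planner has her own funds, has $\tau=c/(1+\mu^g)$. When the agents bear the cost, the efficient threshold is $\tau=\kappa$. It lies in the stated range whenever $\kappa<R$, because $R\le\E\theta$. Efficiency here refers to the provision decision only.

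Let $D_N$ be the least $d$ for which $q^\tau$ is the provision rule of a feasible $d$-delay mechanism, with $D_N=\infty$ if there is none. To state the result, choose $\alpha>0$ so that the tilted distribution $\psi(\theta)\,dF(\theta)$, where
\[
\psi(\theta)=\frac{e^{-\alpha\theta}}{\E e^{-\alpha\theta}},
\]
has mean $\tau$. Let $v^2$ be its variance and let $I=-\alpha\tau-\log\E e^{-\alpha\theta}>0$.

\begin{theorem}\label{thm:eff}
Let $F$ be regular and $\tau\in(\lt,\E\theta)$.

1) If $\kappa>R$, then $D_N=\infty$ for all large $N$.

2) If $\kappa<R$, there is a unique $K>0$ with $\E\big[\gamma^-\min\{1,K\psi\}\big]=\kappa-\lt$, and as $N\to\infty$
\[
D_N\sim\frac{4\pi\alpha^2v^2K^2}{\ell^2I}\;e^{2NI}.
\]
\end{theorem}

Under $q^\tau$ the good fails to be provided with a probability of order $e^{-NI}/\sqrt N$. All suspense must be generated from this remote possibility. That can be done, but only with exponentially many delays. In contrast, by Theorem \ref{thm:large} and Proposition \ref{prop:qbar}, a failure probability of $\varepsilon$ can be reached with a number of delays of order $1/(\varepsilon^2\log(1/\varepsilon))$, independently of $N$.

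\section{Conclusions}\label{sec:concl}

Delaying the realization of an outcome is of no use to an auctioneer, but it can be essential to the provider of a public good. It lets her lower one agent's benefit without changing anyone's consumption. With many delays this is worth almost as much as the power to exclude. With few delays its reach in a large economy is given by \eqref{eq:qbar}.

Our analysis relies on contributors keeping their news to themselves. For $d\ge2$ it also relies on the other agents attending to the bulletins. Leakage and inattention are natural next steps. So are privately known loss aversion and mechanisms that collect further messages after date 0, to which our upper bounds do not apply. We have also left open the boundary case $\kappa=R$ of Theorem \ref{thm:eff}.

\appendix

\section{Auxiliary Results}\label{app:aux}

We use three published results.

\begin{itemize}
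\item[(MZ)] \cite{mz}. Let $\tilde\sigma_d(p)$ be defined like $\sigma_d(p)$, but with $p_0=p$ deterministic. For each $p$ we have $2\tilde\sigma_d(p)/\sqrt d\to\phi(\Phi^{-1}(p))$ as $d\to\infty$.

\item[(N)] \cite[Section 4.1]{neyman}. Every bounded non-negative martingale satisfies
\[
\sum_{k=1}^d\E|Z_k-Z_{k-1}|\le\sqrt{2d\,\E Z_0}\,\sqrt{\E[Z_d\log Z_d]-\E[Z_0\log Z_0]}.
\]

\item[(BRP)] \cite{br,petrov}, applied to the bounded non-lattice distribution $F$. With $\alpha$, $v$ and $I$ viewed as functions of $\tau$,
\[
\Prob(\theta_1+\dots+\theta_n\le n\tau)\sim\frac{e^{-nI(\tau)}}{\alpha(\tau)v(\tau)\sqrt{2\pi n}}
\]
as $n\to\infty$, uniformly for $\tau$ in compact subsets of $(\lt,\E\theta)$.
\end{itemize}

\begin{lemma}\label{lem:sigma}
a) The supremum $\sigma_d(p)$ is attained by a martingale with $p_d\in\{0,1\}$, whose law can be chosen measurably in $p$. The function $\sigma_d$ is concave, symmetric about $1/2$, $d$-Lipschitz and non-decreasing in $d$. Moreover
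\begin{equation}\label{eq:crude}
d\,p(1-p^{1/d})\le\sigma_d(p)\le d\,p(1-p).
\end{equation}

b) $\sigma_d(p)\le p\sqrt{d\log(1/p)/2}$ for $p>0$.

c) If $p\to0$ and $\log(1/p)/d\to0$, then $\sigma_d(p)\sim p\sqrt{d\log(1/p)/2}$.

d) For each $p$, $2\sigma_d(p)/\sqrt d\to\phi(\Phi^{-1}(p))$ as $d\to\infty$.
\end{lemma}

\begin{proof}
a) Mixtures of martingale laws are martingale laws and $\Gamma$ is linear in the law, which gives concavity. Replacing $p_k$ by $1-p_k$ gives symmetry. Appending a constant step gives monotonicity in $d$.

Increments have mean zero, so $\Gamma=\sum_k\E(p_k-p_{k-1})^-$. For $y,y'\in[0,1]$ we have $(y'-y)^-\le y(1-y')$. Hence the $k$-th term is at most $\E[p_{k-1}(1-p_{k-1})]\le p(1-p)$. For the lower bound, start at $p>0$. At each step, multiply the current value by $p^{-1/d}$ with probability $p^{1/d}$, and otherwise drop to zero. Each term then equals $p(1-p^{1/d})$. This proves \eqref{eq:crude}. Together with concavity, \eqref{eq:crude} confines all slopes of $\sigma_d$ to $[-d,d]$.

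Replacing $p_d$ by a Bernoulli$(p_d)$ draw does not lower $\Gamma$, by Jensen's inequality. The martingale laws on $[0,1]^d\times\{0,1\}$ form a weakly compact set, on which $\Gamma$ and $\E p_0$ are continuous. So maximizers exist. Since $\sigma_d$ is continuous, the correspondence of maximizers has a closed graph and therefore a Borel selection.

b) Apply (N), using $\E[p_d\log p_d]\le0$ and $\E[p_0\log p_0]\ge p\log p$.

c) By b) only a lower bound is needed. Put $h=\log(1/p)$, fix $\eta\in(0,1)$ and let $\delta=\sqrt{2(1-\eta)h/d}$. Then $h\to\infty$ and $\delta\to0$. Let $Z_k=p\prod_{j\le k}(1+\delta\epsilon_j)$ with independent fair signs $\epsilon_j$. Let $T$ be the first $k$ with $Z_k>1/2$. The stopped martingale $Z_{k\wedge T}$ stays in $[0,1]$, and its suspense is
\[
\frac\delta2\sum_{k=1}^d\E\big[Z_{k-1}\mathbf 1_{\{T\ge k\}}\big]
=\frac{\delta p}2\sum_{k=1}^d\Prob^*(T\ge k)\ \ge\ \frac{\delta pd}2\,\Prob^*(T>d).
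\]
Here $\Prob^*$ has density $Z_d/p$. Under $\Prob^*$ the signs are independent and equal $1$ with probability $(1+\delta)/2$. So $\log Z_k$ is a random walk started at $-h$, whose steps have mean $(1+o(1))\delta^2/2$ and variance $(1+o(1))\delta^2$. Its drift over $d$ steps is $(1-\eta+o(1))h$. Eventually, therefore, $T\le d$ requires the centered walk to exceed $\eta h/2$ by time $d$. By Kolmogorov's maximal inequality this has probability $O(h)/(\eta h)^2$, which tends to zero. Hence $\sigma_d(p)\ge(1-o(1))\,p\sqrt{(1-\eta)dh/2}$. Let $\eta\to0$.

d) Multiplying a martingale by a constant below one shows that $\tilde\sigma_d(p)/p$ is non-increasing. Monotone functions that converge pointwise to a continuous limit on a compact interval converge uniformly. So the convergence in (MZ) is uniform on each $[\varepsilon,1]$. By b) it is uniform on $[0,1]$. Conditioning on $p_0$ gives $\tilde\sigma_d(p)\le\sigma_d(p)\le\sup\E\tilde\sigma_d(p_0)$, where the supremum is over laws of $p_0$ with mean $p$. The function $\phi\circ\Phi^{-1}$ has derivative $-\Phi^{-1}$ and is concave. Jensen's inequality now gives the claim.
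\end{proof}

By a), $L_d(p)=(p-\ell\sigma_d(p))^+$ is convex and $(1+\ell d)$-Lipschitz. It is non-negative and vanishes at $0$, so it is also non-decreasing.

\begin{proof}[Proof of Proposition \ref{prop:pref}]
1) Put $p_{-1}=0$. The quantile functions of $\theta x$ under $p_k$ and $p_{k-1}$ differ by $\theta$ on an interval of length $|p_k-p_{k-1}|$ and agree elsewhere. So news utility in the good dimension at date $k$ is $\mu^g\theta\,\xi^g(p_k-p_{k-1})$. Its expectation is $\mu^g\theta Q$ for $k=0$ and $-\frac12\Lambda^g\theta\,\E|p_k-p_{k-1}|$ for $k\ge1$. Adding the intrinsic term $\theta Q$ gives $(1+\mu^g)\theta W$.

In the money dimension the reference belief at date 0 is a point mass at zero. Expected news utility at that date is therefore $\mu^m\E\xi^m(-t)=-\mu^m\E t-\Lambda^m\E t^+$. Since $\xi^m(y)\le y$, news utility at a later date is at most $\mu^m$ times the change in the conditional mean of $-t$. Its expectation is thus at most zero, and it is zero if $t$ is known at date 0. Adding the intrinsic term $-\E t$ gives \eqref{eq:Y}.

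2) The bounds hold because beliefs form a martingale with mean $Q$. If $Q\in\{0,1\}$, reveal $x$ at date 0. Otherwise take the optimal martingale with mean $Q$ from Lemma \ref{lem:sigma}. Draw a path from its conditional law given $p_d=x$, and show the agent $p_k$ at date $k$. Since $\Prob(x=1)=Q$, the path has the law of that martingale. Her belief at date $k$ is therefore $p_k$, and $\Gamma=\sigma_d(Q)$. Revealing $x$ at date 0 gives $\Gamma=0$. Intermediate values result from choosing between these two policies by an independent coin, which is shown at date 0.
\end{proof}

\section{Proofs for Section \ref{sec:finite}}

\begin{proof}[Proof of Proposition \ref{prop:ic}]
As in \cite{myerson}, IC holds if and only if $W_i$ is non-decreasing and $U_i(\theta)=U_i(\lt)+\int_{\lt}^\theta W_i$. Also, for bounded $V$, Fubini's theorem gives $\E[\theta V(\theta)-\int_{\lt}^\theta V]=\E[\gamma V]$.

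1) By \eqref{eq:band}, $\Gamma_i=(Q_i-W_i)/\ell$ lies in $[0,\sigma_d(Q_i)]$. Give each report this suspense, using Proposition \ref{prop:pref}. Charge the sure payment defined by $\beta t_i(\theta)=\theta W_i(\theta)-\int_{\lt}^\theta W_i$. It is non-negative because $W_i$ is non-negative and non-decreasing. Hence $Y_i=\beta t_i$ and $U_i(\theta)=\int_{\lt}^\theta W_i\ge0$.

2) The function $W_i^+$ is non-decreasing, and it satisfies \eqref{eq:band} by Proposition \ref{prop:pref}. Let $\theta_0=\inf\{\theta:W_i(\theta)\ge0\}$, with $\theta_0=\bar\theta$ if the set is empty. For $\theta\ge\theta_0$ we have $U_i(\theta)=U_i(\theta_0)+\int_{\lt}^\theta W_i^+$. For $\theta<\theta_0$ we have $\int_{\lt}^\theta W_i^+=0$. In both cases IR gives $U_i(\theta)\ge\int_{\lt}^\theta W_i^+$. Hence $Y_i(\theta)\le\theta W_i^+(\theta)-\int_{\lt}^\theta W_i^+$. Take expectations and use \eqref{eq:Y}.
\end{proof}

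\begin{proof}[Proof of Proposition \ref{prop:qbar}]
1) By \eqref{eq:crude}, $\sigma_d(p)/p$ is smaller than $d$ for $p>0$ and tends to $d$ as $p\to0$. Also by \eqref{eq:crude}, $\sigma_1(p)=p(1-p)$.

2) Fix $a>0$ and let $\varepsilon=a/\sqrt{d\log d}$. Then $\log(1/\varepsilon)\sim\frac12\log d$, and Lemma \ref{lem:sigma} gives $\sigma_d(1-\varepsilon)=\sigma_d(\varepsilon)\to a/2$. So eventually $1-\varepsilon\le\bar q_d(\rho)$ if $a>2\rho/\ell$, and $1-\varepsilon>\bar q_d(\rho)$ if $a<2\rho/\ell$.

3) If $p=\bar q_d(\rho)>0$, Lemma \ref{lem:sigma} b) gives $\rho\le\ell\sqrt{d\log(1/p)/2}$, which is the bound. By Lemma \ref{lem:sigma} d), $\ell\sigma_d(p)/p\to z\,\phi(\Phi^{-1}(p))/(2p)$ for every $p\in(0,1)$. This limit decreases strictly and continuously from $\infty$ to $0$, and the claim follows.
\end{proof}

Consider the program
\begin{equation}\tag{P}\label{eq:P}
\sup_{q,\,W_1,\dots,W_N}\ J=\frac1N\sum_i\E[\theta W_i]-\kappa\,\E q
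\qquad\text{subject to}\qquad
B=\frac1N\sum_i\E[\gamma W_i]-\kappa\,\E q\ge0,
\end{equation}
where the $W_i$ are non-decreasing and satisfy \eqref{eq:band}.

\begin{lemma}\label{lem:P}
The value of \eqref{eq:P} is $S_{N,d}$. If \eqref{eq:P} has a solution, an optimal mechanism exists. In every optimal mechanism $W_i=W_i^+$ almost everywhere, and $(q,W^+)$ solves \eqref{eq:P}. With $L_d$ replaced by $0$, the value of \eqref{eq:P} is $S_N^{\rm club}$.
\end{lemma}

\begin{proof}
Take a feasible mechanism. By Proposition \ref{prop:ic}, $(q,W^+)$ is admissible in \eqref{eq:P} and $\frac1N\sum_i\E Y_i\ge\kappa\E q$. So its welfare is at most $J(q,W^+)$. The inequality is strict unless $W_i=W_i^+$ almost everywhere for all $i$.

It remains to find, for each admissible $(q,W)$, a feasible mechanism with welfare at least $J(q,W)$. Let $q^*=\mathbf 1\{\sum_i\theta_i\ge N\kappa\}$ and $W_i^*=Q_i^*$. This pair satisfies \eqref{eq:band} and monotonicity, and it maximizes $J$ among all pairs with $W_i\le Q_i$.

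We claim that $B(q^*,W^*)\le0$. Put $\Delta=\sum_j\theta_j-N\kappa$ and $b_i=\max\{\lt,\theta_i-\Delta\}$. The number $b_i$ does not depend on $\theta_i$, and $q^*=\mathbf 1\{\theta_i\ge b_i\}$. Hence $\E[\gamma(\theta_i)q^*]=\E[b_iq^*]$. Suppose $q^*=1$. Then $b_i\le\theta_i$ for every $i$, and either all $b_i$ equal $\lt$ or some $b_i$ equals $\theta_i-\Delta$. In both cases $\sum_ib_i\le N\kappa$, which proves the claim.

The functionals $J$ and $B$ are linear and $L_d$ is convex. So some convex combination of $(q,W)$ and $(q^*,W^*)$ is admissible, has $B=0$, and has $J\ge J(q,W)$. Implement it by part 1) of Proposition \ref{prop:ic}. The budget is exactly balanced and welfare equals $J$.

In a club mechanism the attainable perceived valuations are exactly those with $0\le W_i\le Q_i$. The proof of Proposition \ref{prop:ic} and the argument above therefore apply with $L_d$ replaced by $0$.
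\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:club}]
1) Let $a=\bar q_d(1)$. Let the club mechanism have provision rule $q$, interim provision probabilities $Q_i$ and interim use probabilities $Z_i\le Q_i$. Provide the good according to $aq$. Since $aQ_i\le a$, we have $\ell\sigma_d(aQ_i)\ge aQ_i$. Hence the suspense $\Gamma_i=a(Q_i-Z_i)/\ell$ is attainable, and it gives $W_i=aZ_i$.

For each report of agent $i$, draw a payment from its interim distribution in the club mechanism, independently of everything else. Multiply it by $a$ and announce it at date 0. By the equality case of \eqref{eq:Y}, perceived transfers are multiplied by $a$. So is the utility of every type from every report, and IC and IR are preserved.

2) The construction in 1) preserves feasibility, which gives the lower bound. The upper bound follows from Lemma \ref{lem:P} and $L_d\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
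\emph{Step 1.} Let (P$'$) be the program \eqref{eq:P} without monotonicity and with \eqref{eq:band} imposed only almost everywhere. Its admissible set is a non-empty, bounded, closed and convex subset of a product of $L^2$ spaces. It is therefore weakly compact. Since $J$ is linear and continuous, (P$'$) has a solution $(q,W)$.

\emph{Step 2.} We restore monotonicity by a standard rearrangement. Let $Q_i^\uparrow(\theta)$ and $W_i^\uparrow(\theta)$ be the $F(\theta)$-quantiles of the random variables $Q_i$ and $W_i$, extended by continuity to the endpoints. Quantiles preserve order and commute with the continuous non-decreasing function $L_d$. Hence $L_d(Q_i^\uparrow)\le W_i^\uparrow\le Q_i^\uparrow$ everywhere.

Given $\theta_i$, draw $\theta_i'$ from the conditional law of $F$ given $Q_i(\theta_i')=Q_i^\uparrow(\theta_i)$, independently across agents. The $\theta_i'$ are then i.i.d.\ with law $F$. The rule $q^\uparrow(\theta_1,\dots,\theta_N)=\E\,q(\theta_1',\dots,\theta_N')$ has the same mean as $q$. Its interim probability for agent $i$ equals $Q_i^\uparrow$ outside a null set of types. At profiles where exactly one agent $i$ has such an exceptional type, reset $q^\uparrow$ to $Q_i^\uparrow(\theta_i)$. The equality then holds for all types.

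Both $\theta$ and $\gamma(\theta)$ are increasing. By the Hardy--Littlewood rearrangement inequality, passing to $(q^\uparrow,W^\uparrow)$ lowers neither $J$ nor $B$. Thus \eqref{eq:P} has a solution and the same value as (P$'$). By Lemma \ref{lem:P} an optimal mechanism exists.

\emph{Step 3.} Take any optimal mechanism. By Lemma \ref{lem:P} and Step 2, its pair $(q,W)$ solves (P$'$). Fix $i$. By continuity there is $\theta_i^*$ such that
\[
\hat W_i=L_d(Q_i)\mathbf 1_{\{\theta<\theta_i^*\}}+Q_i\mathbf 1_{\{\theta\ge\theta_i^*\}}
\]
has the same mean as $W_i$. Almost everywhere, $\hat W_i-W_i$ is non-positive below $\theta_i^*$ and non-negative above it. So for every bounded, strictly increasing $h$,
\[
\E[h\,(\hat W_i-W_i)]=\E\big[(h-h(\theta_i^*))(\hat W_i-W_i)\big]\ge0,
\]
with equality only if $\hat W_i=W_i$ almost everywhere. Taking $h=\gamma$ shows that replacing $W_i$ by $\hat W_i$ is admissible in (P$'$). Taking $h(\theta)=\theta$ and using optimality gives $W_i=\hat W_i$ almost everywhere. The formula follows from $\Gamma_i=(Q_i-W_i)/\ell$.
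\end{proof}

\section{Proofs for Section \ref{sec:large}}

Write $\|\cdot\|$ for the norm of $L^2(F)$ and put $p=\E q$. The functions $Q_i-p$ are the projections of $q-p$ on mutually orthogonal subspaces. By Bessel's inequality $\sum_i\|Q_i-p\|^2\le\operatorname{Var}(q)\le p$. Hence
\begin{equation}\label{eq:bessel}
\frac1N\sum_i\|Q_i-p\|\le\sqrt{p/N}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
1) We have $W_i^+=w(Q_i)$, where $w(Q)=Q$ in timeline A and $w=L_1$ in timeline B. In both cases $w$ is $(1+\ell)$-Lipschitz and $w(p)\le p$. Proposition \ref{prop:ic} and $\E\gamma=\lt$ give
\begin{equation}\label{eq:AB}
\beta\E t_i\le\lt p+(1+\ell)\|\gamma\|\,\|Q_i-p\|.
\end{equation}
By the budget constraint and \eqref{eq:bessel}, $(\kappa-\lt)p\le(1+\ell)\|\gamma\|\sqrt{p/N}$. So $p=O(1/N)$.

2) We use the formulas of \cite[Section 3.2]{duraj}, in the original units. In timeline C a report $\hat\theta$ is evaluated as $\theta w(Q_i(\hat\theta))-\Upsilon_i(\hat\theta)$. Here $w(Q)=Q-\Lambda^gQ(1-Q)$, and $\Upsilon_i$ is at least the interim expected payment. Let $u_i(\theta)$ be the value of a truthful report. With non-negative payments, the utility from participation is at most $u_i(\theta)+\mu^g\theta Q_i(\theta)$.

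Since $\Lambda^g\le1$, the function $w$ is strictly increasing and $2$-Lipschitz. IC therefore makes $Q_i$ non-decreasing, and IR gives $u_i(\lt)\ge-\mu^g\lt Q_i(\lt)\ge-\mu^g\lt p$. Hence
\[
\E t_i\le\E[\gamma\,w(Q_i)]-u_i(\lt)\le(1+\mu^g)\lt p+2\|\gamma\|\,\|Q_i-p\|.
\]
By \eqref{eq:AB} and $1/\beta\le1+\mu^g$, agents in timelines A and B satisfy the same bound with a different constant in the last term. So $\big(c-(1+\mu^g)\lt\big)p=O(\sqrt{p/N})$, and again $p=O(1/N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
\emph{Step 1: upper bound.} Take a feasible mechanism and let
\[
V_i=\min\big\{p,\max\{L_d(p),W_i^+\}\big\}.
\]
Since $L_d(Q_i)\le W_i^+\le Q_i$, we have $|V_i-W_i^+|\le(1+\ell d)|Q_i-p|$. Write $V_i=L_d(p)+\int_{L_d(p)}^p\mathbf 1_{\{V_i>y\}}\,dy$. Because $V_i$ is non-decreasing, each set $\{V_i>y\}$ is an upper interval of $\Theta$. Hence
\[
\E[\gamma V_i]\le\lt L_d(p)+R\,e_d(p)=\lt p+(R-\lt)e_d(p).
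\]
Proposition \ref{prop:ic}, the budget constraint and \eqref{eq:bessel} now give
\[
(\kappa-\lt)p\le(R-\lt)e_d(p)+(1+\ell d)\|\gamma\|\sqrt{p/N}.
\]
So every limit point $p$ of $(P_{N,d})_N$ satisfies $(\kappa-\lt)p\le(R-\lt)e_d(p)$. If $\kappa>R$, then $e_d(p)\le p$ forces $p=0$. This proves 1). If $\kappa\le R$, then $\rho p\le\ell\sigma_d(p)$, that is, $p\le\bar q_d(\rho)$.

\emph{Step 2: lower bound.} Let $\kappa\le R$ and $p=\bar q_d(\rho)$. As $\rho\le1$, we have $\rho p\le e_d(p)$. Take $q\equiv p$ and $W_i(\theta)=p-\rho p\,\mathbf 1_{\{\theta<b^*\}}$. These satisfy \eqref{eq:band}, and
\[
\E[\gamma W_i]=\lt p+(R-\lt)\rho p=\kappa p.
\]
The mechanism of Proposition \ref{prop:ic} is therefore feasible for every $N$. Its welfare is at least $\rho p\,\E(\theta-b^*)^+$, which is positive if $p>0$. With Proposition \ref{prop:qbar} this proves 2).

\emph{Step 3: no deficit ex post.} Let $\lt=0$ and $\kappa<R$, so that $\rho=\kappa/R<1$. The upper bound of Step 1 still applies, so we may assume $\bar q_d(\rho)>0$. Fix $p\in(0,\bar q_d(\rho))$. The concave function $y\mapsto\ell\sigma_d(y)-\rho y$ is positive near $0$ and non-negative at $\bar q_d(\rho)$, hence positive at $p$. Since also $\rho<1$, we get $R\,e_d(p)>\kappa p$. Choose $\eta>0$ with
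\[
(1-F(b^*)-\eta)\,b^*e_d(p)>\kappa p.
\]
Call a report high if it is at least $b^*$, and low otherwise. Provide the good if an independent coin with success probability $p$ succeeds and at least $(1-F(b^*)-\eta)N$ reports are high. The interim probabilities $Q_H\ge Q_L$ of high and low reports both tend to $p$, by the law of large numbers.

A low report pays nothing and receives the suspense that gives it the perceived valuation $L_d(Q_L)$. A high report is placed in timeline A. It pays only if the good is provided, and then it pays
\[
\frac{b^*\big(Q_H-L_d(Q_L)\big)}{\beta Q_H}\ \longrightarrow\ \frac{b^*e_d(p)}{\beta p}.
\]
Type $b^*$ is indifferent between the two reports and $Q_H\ge L_d(Q_L)\ge0$, so IC and IR hold. By the choice of $\eta$, for large $N$ revenue exceeds $Nc$ whenever the good is provided. Let $p\uparrow\bar q_d(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
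\emph{Step 1.} Under $q^\tau$ all agents have the same non-decreasing interim probability $Q$. By the law of large numbers $Q\to1$ uniformly as $N\to\infty$. Among functions satisfying \eqref{eq:band}, $\E[\gamma W]$ is maximized by $W=L_d(Q)$ on $\{\gamma<0\}$ and $W=Q$ elsewhere. By regularity this $W$ is non-decreasing. By Proposition \ref{prop:ic}, $q^\tau$ is therefore feasible with $d$ delays if and only if
\begin{equation}\label{eq:crit}
\E[\gamma Q]+\E[\gamma^-e_d(Q)]\ge\kappa\,\E Q.
\end{equation}
The left side is non-decreasing in $d$. Regularity gives $\E\gamma^+=R$, and hence $\E\gamma^-=R-\lt$. Since $e_d(Q)\le Q$, the left side is at most $\E[\gamma^+Q]\le R$. This proves 1).

\emph{Step 2.} Let $\kappa<R$ and $H(y)=\E[\gamma^-\min\{1,y\psi\}]$. The function $H$ is continuous, starts at $H(0)=0$, and increases strictly until it reaches $R-\lt$. So $H(K)=\kappa-\lt$ has a unique solution, and $H(y)-H(K)$ has the sign of $y-K$.

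\emph{Step 3.} Fix $\theta$. We have $1-Q(\theta)=\Prob\big(\theta_1+\dots+\theta_{N-1}<(N-1)\tau_N\big)$ with $\tau_N=\tau+\frac{\tau-\theta}{N-1}$. The function $I(\cdot)$ is smooth with derivative $-\alpha(\cdot)$. Hence $(N-1)I(\tau_N)=(N-1)I-\alpha(\tau-\theta)+o(1)$. Since $e^{I+\alpha(\tau-\theta)}=\psi(\theta)$, (BRP) gives
\[
1-Q(\theta)\sim\frac{\psi(\theta)\,e^{-NI}}{\alpha v\sqrt{2\pi N}}.
\]
In particular $\log\big(1/(1-Q(\theta))\big)\sim NI$.

\emph{Step 4.} Fix $z>0$ and let $d=\lceil ze^{2NI}\rceil$. By the symmetry of $\sigma_d$ and Lemma \ref{lem:sigma} c),
\[
\ell\sigma_d(Q(\theta))\sim\ell\,(1-Q(\theta))\sqrt{\frac{dNI}2}\ \longrightarrow\ y(z)\psi(\theta),
\qquad y(z)=\frac{\ell\sqrt{zI}}{2\sqrt\pi\,\alpha v}.
\]
By dominated convergence the left side of \eqref{eq:crit} tends to $\lt+H(y(z))$. The right side tends to $\kappa$. So for large $N$, condition \eqref{eq:crit} holds if $y(z)>K$ and fails if $y(z)<K$. By monotonicity in $d$, the sequence $D_Ne^{-2NI}$ converges to the solution of $y(z)=K$. That solution is $4\pi\alpha^2v^2K^2/(\ell^2I)$.
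\end{proof}

\end{document}
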